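\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\DM}{\mathcal{D}_{M}}
\newcommand{\DR}{\widetilde{\mathcal{D}}_{M}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Dimensionality Reduction for Partial Line Spectra\\
Estimation Is Exact Only for Uniform Sub-Sampling}
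\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse line spectrum can be estimated from $m$ linear combinations of
$n$ uniform samples by a semidefinite program of dimension $n+1$. The main
theorem of Ferreira Da Costa and Dai (arXiv:1609.03142) asserts that, for
every admissible sub-sampling matrix, this program is equivalent to an
explicit one of dimension $m+1$. That theorem is false, so no proof of it
at full strength can be given. For the samples of index $0$, $1$ and $3$
of a real sinusoid, the two programs have values $2/\sqrt{3}$ and $1$.

In its place we prove the sharp statement, by a short and elementary
argument. An admissible matrix gives an exact reduction if and only if, up
to an invertible mixing of the measurements, it selects an arithmetic
progression of samples. We also show that the reduced program fails with
high probability under sparse random sampling, and that no semidefinite
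description of the dual feasible set has a size depending on $m$ alone.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ine} spectral estimation is the task of finding the
frequencies $\xi_r$ and the complex amplitudes $\alpha_r$ of a signal
\begin{equation}
x(t)=\sum_{r=1}^{s}\alpha_r e^{i2\pi\xi_r t}\label{eq:model}
\end{equation}
from finitely many samples. The convex approach looks for the spectral
measure of least total variation that agrees with the data. Its dual is an
optimization over polynomials bounded by one on the unit circle. For $n$
uniform samples, the Fej\'er--Riesz theorem turns this bound into a linear
matrix inequality of dimension $n+1$.

When only $m$ linear combinations of the samples are kept, the dual
polynomial is confined to a subspace of dimension $m$, and one may hope
for a matrix inequality of dimension $m+1$. Ferreira Da Costa and Dai
proposed such an inequality, and stated that it is exact whenever the
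subspace contains the constants \cite[Theorem~II.4]{FD}. This amounts to a
Fej\'er--Riesz theorem whose factors stay inside the subspace. We show
that the statement is false, and find all the cases in which it holds.

\subsection*{Related work on reduced semidefinite programs}

Recovery by total-variation minimization was established in \cite{CF} for
complete observations and in \cite{TBSR} for randomly selected ones. The
passage between sums of squares and Gram matrices is classical
\cite{Dum}. Reductions related to that of \cite{FD} are stated in
\cite{ITW,ISIT}. Cosse \cite{Cosse} discusses the same reduced program for
selection matrices and describes its earlier justification as incomplete.
Ferreira Da Costa and Chi \cite{FC} prove the tightness of a compressed
program for \emph{positive} amplitudes. They make explicit the need for a
sum of squares inside the subspace, and Lemma~\ref{lem:gram} below is the
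same observation. We know of no earlier counterexample to
\cite[Theorem~II.4]{FD}.

The result closest to ours is due to Gabardo \cite{Gab} and concerns the
extension problem studied by Rudin \cite{Rudin}. In dual form, it says
that arithmetic progressions are the only finite sets
$\II\subset\mathbb{Z}$ such that \emph{every} nonnegative trigonometric
polynomial with spectrum in $\II-\II$ is a sum of squared moduli of
polynomials with spectrum in $\II$. Exactness of the reduction asks for
less, since it involves only the functions $1-|Q|^2$. Moreover, our
subspaces need not be spanned by monomials. We do not use Gabardo's
theorem.

Several ingredients come from elsewhere. The trinomial in our
counterexample is extremal for the Sidon constant of $\{0,1,3\}$, which
Neuwirth computed \cite{Neu}. Restricting a sum of squares through its
zeros is an idea of Hilbert; see \cite{BSV} for a modern classification of
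the same flavor. Our last step combines the classical description of
smallest sumsets \cite{Nat} with the use of valuations to bound the
dimension of a product of subspaces, as in \cite{BCZ}. Quantifier
elimination was used to bound the size of semidefinite descriptions in
\cite{GPT}.

\subsection*{Scope and organization of this paper}

Section~\ref{sec:main} introduces the two programs, states the corrected
result as Theorem~\ref{thm:main}, and gives the counterexample.
Section~\ref{sec:random} treats random selection, and
Section~\ref{sec:other} shows that another choice of semidefinite
constraints cannot rescue the general claim. Theorem~\ref{thm:main} is
proved in Section~\ref{sec:proof}. None of our proofs relies on the lemmas
of \cite{FD}.

\section{Exactness of the reduction for partially observed systems}
\label{sec:main}

\subsection{Problem setup}

We normalize the sampling frequency to one and observe
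$y=M\,[x(0),\dots,x(n-1)]^{\trans}$, where $M\in\CC^{m\times n}$ and
$1\le m\le n$. Let $e_0,\dots,e_{n-1}$ be the canonical basis of $\CC^n$.
As in \cite{FD}, the matrix $M$ is called \emph{admissible} if it has rank
$m$ and $e_0\in\range(M^*)$. For $\II\subseteq\{0,\dots,n-1\}$, the
\emph{selection matrix} $C_{\II}$ has rows $e_k^*$, $k\in\II$. It is
admissible when $0\in\II$.

\subsection{Notations}

Polynomials are viewed as functions on the unit circle $\UU$, which
carries the uniform probability measure $\sigma$. For $c\in\CC^m$ we set
\[
Q_c(z)=\sum_{k=0}^{n-1}(M^*c)_k\,z^k,\qquad V=\{Q_c:\ c\in\CC^m\}.
\]
Admissibility means that $\dim V=m$ and $1\in V$. We write $\Sigma$ for
the cone of finite sums $\sum_j|P_j|^2$ with $P_j\in V$, and $|_Z$ for
restriction to a subset $Z$ of $\UU$. Finally,
$\mathcal{R}_M^*(S)\in\CC^n$ is the vector whose entry of index $k$ is the
sum of the $k$th upper diagonal of $M^*SM$.

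\subsection{The dual problem and its reduced form}

The dual of total-variation minimization is written in \cite{FD}
as\footnote{Pairing by $\Re(y^*c)$ instead would change nothing below.
Definition~\ref{def:exact} ranges over all $y$, and the counterexample has
real data.}
\begin{equation}
\max\ \Re(y^{\trans}c)\quad\text{subject to}\quad
c\in\DM=\{c\in\CC^m:\ \|Q_c\|_\infty\le1\}.\label{eq:dual}
\end{equation}
The reduced program, over $c\in\CC^m$ and Hermitian
$S\in\CC^{m\times m}$, is
\begin{equation}
\max\ \Re(y^{\trans}c)\quad\text{subject to}\quad
\begin{bmatrix}S&c\\ c^*&1\end{bmatrix}\succeq0,\quad
\mathcal{R}_M^*(S)=e_0.\label{eq:reduced}
\end{equation}
Let $\DR$ be the set of vectors $c$ that are feasible in
\eqref{eq:reduced} for some $S$.

\begin{defn}[Exactness]\label{def:exact}
An admissible matrix $M$ is \emph{exact} if Programs \eqref{eq:dual} and
\eqref{eq:reduced} have the same value for every $y\in\CC^m$.
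\end{defn}

Theorem~II.4 of \cite{FD} asserts that the two programs are equivalent for
every admissible $M$. By the next lemma, it makes no difference whether
equivalence refers to the values, the maximizers or the feasible vectors.

\begin{lem}[Gram parametrization]\label{lem:gram}
Let $M$ be admissible.
\begin{enumerate}
\item A vector $c$ lies in $\DR$ if and only if $1-|Q_c|^2\in\Sigma$. In
particular, $\DR\subseteq\DM$.
\item If $Z=\UU$ or $Z$ is a finite subset of $\UU$, the cone $\Sigma|_Z$
is closed.
\item The matrix $M$ is exact if and only if $\DR=\DM$, that is, if and
only if
\begin{equation}
\rho^2-|Q|^2\in\Sigma\quad\text{for all }Q\in V\text{ and }
\rho\ge\|Q\|_\infty.\label{eq:sos}
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) By the Schur complement, the matrix inequality holds if and only if
$S=cc^*+\sum_ju_ju_j^*$ for some vectors $u_j$. The entry of index $k$ of
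$\mathcal{R}_M^*(uu^*)$ is the coefficient of $z^{-k}$ in $|Q_u|^2$. The
coefficients of nonpositive index determine a real trigonometric
polynomial, so the linear constraint says that
$|Q_c|^2+\sum_j|Q_{u_j}|^2=1$.

2) Take a basis $(p_j)$ of $V|_Z$ that is orthonormal for the uniform
measure on $Z$. The elements of $\Sigma|_Z$ are the functions
$\sum_{j,k}G_{jk}\,p_j\overline{p_k}$ with $G\succeq0$, and such a
function has integral $\tr G$. Along a convergent sequence of functions
the matrices $G$ are therefore bounded, and a subsequence of them
converges.

3) Both feasible sets are convex and contain $0$. The set $\DM$ is the
unit ball of a norm, and $\DR$ is a closed subset of it by 1) and 2). Two
compact convex sets coincide if and only if every real linear form has the
same maximum on both. Condition \eqref{eq:sos} follows from 1) by scaling.
\end{IEEEproof}

\subsection{Main result}

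\begin{thm}[Characterization of exact reduction]\label{thm:main}
An admissible matrix $M\in\CC^{m\times n}$ is exact if and only if
\begin{equation}
V=\spn\{1,z^d,z^{2d},\dots,z^{(m-1)d}\}\label{eq:ap}
\end{equation}
for some integer $d\ge1$. Equivalently, $M=TC_{\II}$ with $T$ invertible
and $\II=\{0,d,\dots,(m-1)d\}$.
\end{thm}

The two forms of the condition both say that
$\range(M^*)=\range(C_{\II}^*)$. When they hold, $T^{-1}y$ is the complete
output of a uniform sampler of rate $1/d$. The reduction is thus exact
only for problems that are already fully observed at a lower rate. For any
other admissible $M$, Program \eqref{eq:reduced} gives a lower bound on
\eqref{eq:dual}, and by continuity the bound is strict on a nonempty open
set of observations.

\subsection{A counterexample among selection matrices}

A set $\II$ is a \emph{Golomb ruler} if the differences $l-k$, for $k<l$
in $\II$, are all distinct. For such sets the reduced program can be
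solved by hand.

\begin{prop}\label{prop:golomb}
If $M=C_{\II}$ for a Golomb ruler $\II$, then
$\DR=\{c:\|c\|_1\le1\}$, and Program \eqref{eq:reduced} has value
$\|y\|_\infty$.
\end{prop}

\begin{IEEEproof}
Each diagonal of $M^*SM$ above the main one contains at most one entry of
$S$. The linear constraint therefore says that $S$ is diagonal with trace
one. Let $(c,S)$ be feasible, and let $v$ have unimodular entries with the
phases of $c$. Then $\|c\|_1^2=|v^*c|^2\le v^*Sv=1$. Conversely, a
unimodular multiple $c$ of a coordinate vector is feasible with $S=cc^*$,
and the convex hull of these vectors is the $\ell_1$ ball.
\end{IEEEproof}

\begin{cor}\label{cor:counter}
Theorem~II.4 of \cite{FD} is false. For the admissible matrix
$M=C_{\{0,1,3\}}\in\CC^{3\times4}$ and $y=[1,1,-1]^{\trans}$, Program
\eqref{eq:dual} has value $2/\sqrt3$ and Program \eqref{eq:reduced} has
value $1$.
\end{cor}

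\begin{IEEEproof}
The second value is given by Proposition~\ref{prop:golomb}. For
$z=e^{i\theta}$,
\begin{align*}
27-|2+3z-z^3|^2&=13-12\cos\theta+6\cos2\theta+4\cos3\theta\\
&=(2\cos\theta-1)^2(4\cos\theta+7)\ \ge\ 0.
\end{align*}
Hence $c=[2,3,-1]^{\trans}/\sqrt{27}$ lies in $\DM$, and
$y^{\trans}c=2/\sqrt3$. To see that this is optimal, note that $y$
consists of samples of
\[
x(t)=\frac{2}{\sqrt3}\cos\Big(\frac{\pi t}{3}-\frac{\pi}{6}\Big),
\]
which has two spikes of modulus $1/\sqrt3$ at $\xi=\pm1/6$. Every
$c'\in\DM$ thus satisfies
$|y^{\trans}c'|=|\sum_r\alpha_rQ_{c'}(e^{i2\pi\xi_r})|\le2/\sqrt3$.
\end{IEEEproof}

In this example $|Q_c|$ reaches one at the two true frequencies and
nowhere else. The reduction therefore fails even for a signal that has a
dual certificate.

\begin{rem}
The error in \cite{FD} is in the last step of the proof of Lemma~A.1. A
Hermitian form that is nonnegative on a spanning family of vectors is
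taken there to be positive semidefinite. However, the indefinite form
$|u_0|^2\cdot2-|u_1|^2$ equals one on all the vectors
$u=[1,z]^{\trans}$, $z\in\UU$, and these span $\CC^2$. The error passes to
Proposition~VII.5 and Theorem~VII.6 of that paper, and from there to its
main theorem.
\end{rem}

\section{Consequence for random selection}\label{sec:random}

Let $\II$ contain each index of $\{0,\dots,n-1\}$ independently with
probability $\bar m/n$. Fix $s\ge2$ frequencies in \eqref{eq:model}, put
$z_r=e^{i2\pi\xi_r}$, and let the phases
$\sign(\alpha_r)=\alpha_r/|\alpha_r|$ be independent and uniform. For
separated frequencies, a number of samples poly-logarithmic in $n$
suffices for \eqref{eq:dual} to have a dual certificate with high
probability \cite{TBSR}. Corollary~IV.2 of \cite{FD} asserts that
\eqref{eq:reduced} returns one. In that regime the opposite is true.

\begin{cor}
With probability at least $1-(\bar m^4+\bar m^3)/n$, no vector $c\in\DR$,
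where $M=C_{\II}$, satisfies $Q_c(z_r)=\sign(\alpha_r)$ for all $r$.
\end{cor}

\begin{IEEEproof}
If $\II$ is not a Golomb ruler, it contains a three-term progression or
four distinct indices with $l-k=l'-k'$. There are at most $n^2$ and $n^3$
such configurations, so this has probability at most
$(\bar m^3+\bar m^4)/n$.

Otherwise $\|c\|_1\le1$ on $\DR$. If $|Q_c(z_r)|=1$, the triangle
inequality is then an equality, so each nonzero monomial of $Q_c$ has the
phase of $Q_c$ at $z_r$. Interpolation at $z_1$ and $z_2$ thus forces
$\sign(\alpha_1)/\sign(\alpha_2)\in\{(z_1/z_2)^k:k\in\mathbb{Z}\}$. This
event has probability zero.
\end{IEEEproof}

The same proof applies if the phases are conjugated, or if time is shifted
so that $0\in\II$, as is done in \cite{FD}.

\section{Other semidefinite formulations}\label{sec:other}

Say that $\DM$ has a \emph{description of size $L$} if
$\DM=\{c:\exists u,\ \mathcal{A}(c,u)\succeq0\}$, where $u$ is a real
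vector of any length and $\mathcal{A}$ is a real-affine map into the
Hermitian $L\times L$ matrices. Additional linear equations give no more
generality: they can be eliminated because $\DM$ has nonempty interior.

\begin{prop}
Fix $L$. For all large $N$, the set $\DM$ with $M=C_{\{0,1,N\}}$ has no
description of size $L$, although $m=3$.
\end{prop}

\begin{IEEEproof}
We use two standard facts \cite{BCR}. A set defined by a first-order
formula over the reals is semialgebraic. The fibers of a semialgebraic set
under a coordinate projection have a uniformly bounded number of connected
components.

In a description of size $L$, the matrices multiplying the entries of $u$
may be taken linearly independent. We may thus assume $u\in\RR^{L^2}$, so
that $\mathcal{A}$ ranges over a fixed finite-dimensional space. Consider
the set of $w\in\UU$ for which $[1,w,1]^{\trans}/3$ is a boundary point of
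the set described by $\mathcal{A}$. It is defined by a first-order formula
in $(\mathcal{A},w)$, so its number of components is bounded in terms of
$L$ alone. If $\mathcal{A}$ describes $\DM$, this set is
\[
\Big\{w\in\UU:\ \max_{z\in\UU}|1+wz+z^N|=3\Big\}=\{w:\ w^N=1\},
\]
which has $N$ components.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In the first three subsections, $M$ is exact and $m\ge2$. We work with the
real vector space
\[
W=\{\Re P:\ P\in V\},
\]
which also contains $\Im P=\Re(-iP)$ for $P\in V$. The only polynomials
whose real part vanishes on $\UU$ are the imaginary constants, so
$\dim W=2m-1$. The plan is to show that all products $P\overline{Q}$ with
$P,Q\in V$ lie in $W+iW$. So small a space of products forces an
arithmetic progression.

\subsection{Nonnegative functions and their zeros}

We first linearize \eqref{eq:sos} at the constant polynomial.

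\begin{lem}\label{lem:linear}
Every nonnegative $f\in W$ belongs to $\Sigma$.
\end{lem}

\begin{IEEEproof}
Write $f=\Re P$ with $P\in V$. For $\varepsilon>0$, put
$Q=1-\varepsilon P\in V$ and $\rho^2=1+\varepsilon^2\|P\|_\infty^2$. Then
\[
\frac{\rho^2-|Q|^2}{2\varepsilon}
=f+\frac{\varepsilon}{2}\big(\|P\|_\infty^2-|P|^2\big)\ \ge\ 0.
\]
By \eqref{eq:sos} this function lies in the closed cone $\Sigma$. Let
$\varepsilon\to0$.
\end{IEEEproof}

Call $Z\subset\UU$ a \emph{contact set} if it is nonempty and is the zero
set of some nonnegative $f\in W\setminus\{0\}$. Contact sets are finite.

\begin{lem}\label{lem:contact}
If $Z$ is a contact set, then $\dim W|_Z\le m-1$.
\end{lem}

\begin{IEEEproof}
Let $f$ define $Z$. By Lemma~\ref{lem:linear}, $f$ is a nonzero element of
$\Sigma$, so some nonzero polynomial of $V$ vanishes on $Z$. Hence
$\dim_{\CC}V|_Z\le m-1$. Real functions that are independent over $\RR$
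are independent over $\CC$, so it suffices to prove $W|_Z\subseteq V|_Z$.

The nonnegative elements of $W|_Z$ form a pointed polyhedral cone with $1$
in its interior. Its extreme rays therefore span $W|_Z$. Let $g\in W$ be
such that $g|_Z$ generates an extreme ray, and let $\varepsilon>0$. The
function $g+\varepsilon$ is positive on an open neighborhood of $Z$, and
$f$ is bounded away from zero outside it. So
$g+\varepsilon+\lambda f\ge0$ on $\UU$ for large $\lambda$, and
Lemma~\ref{lem:linear} gives $(g+\varepsilon)|_Z\in\Sigma|_Z$. As this
cone is closed,
\[
g=\sum_j|P_j|^2\quad\text{on }Z,\qquad P_j\in V.
\]
Choose $P=P_j$ with $P|_Z\ne0$. It vanishes at every point of $Z$ where
$g$ does. Since $Z$ is finite, $g\pm\eta\Re P$ and $g\pm\eta\Im P$ are
nonnegative on $Z$ for small $\eta>0$. By extremality, $\Re P$ and $\Im P$
are multiples of $g$ on $Z$. Thus $P|_Z$ is a nonzero multiple of $g|_Z$,
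and $g|_Z\in V|_Z$.
\end{IEEEproof}

\subsection{Abundance of contact sets}

Let $E$ be the set of $t=(t_1,\dots,t_{m-1})\in\UU^{m-1}$ whose entries,
not necessarily distinct, lie in a common contact set.

\begin{lem}\label{lem:many}
The set $E$ is not a null set of $\UU^{m-1}$.
\end{lem}

\begin{IEEEproof}
Let $\delta_z$ be evaluation at $z\in\UU$, viewed in the dual space $W'$.
These functionals span $W'$. Their convex hull $K$ is therefore compact
with nonempty interior in the hyperplane $\{\ell\in W':\ell(1)=1\}$.

Let $\ell$ be a boundary point of $K$ in this hyperplane. A supporting
hyperplane at $\ell$ gives a nonnegative $f\in W\setminus\{0\}$ with
$\ell(f)=0$. So $\ell$ is a convex combination of evaluations at points of
the contact set $Z$ of $f$. The evaluations at $Z$ span a space of
dimension $\dim W|_Z\le m-1$. Hence
$\ell\in\spn\{\delta_{t_1},\dots,\delta_{t_{m-1}}\}$ for some $t\in E$.

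Every point of $K$ lies on a segment from $\delta_1$ to a boundary point.
The image of $E\times\RR^m$ under the smooth map
\[
\UU^{m-1}\times\RR^m\to W',\qquad
(t,w)\mapsto w_0\delta_1+\sum_{j=1}^{m-1}w_j\delta_{t_j},
\]
thus contains the cone over $K$, which has nonempty interior. Both spaces
have dimension $2m-1$, so the map sends null sets to null sets. It follows
that $E$ is not null.
\end{IEEEproof}

\subsection{Products of polynomials in the subspace}

\begin{prop}\label{prop:products}
For all $P,Q\in V$, the function $P\overline{Q}$ lies in $W+iW$.
\end{prop}

\begin{IEEEproof}
Let $\phi(z)\in\CC^m$ be the column of values at $z$ of a basis of $V$
that is orthonormal in $L^2(\sigma)$. Let $h$ be any real trigonometric
polynomial orthogonal to $W$. It suffices to show that the Hermitian
matrix $H=\int\phi\phi^*h\,d\sigma$ vanishes. Indeed, the real and
imaginary parts of $P\overline{Q}$ are then orthogonal to every such $h$,
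and so belong to $W$.

For $t\in\UU^{m-1}$, define $D_t\in V$ by
\[
D_t(z)=\det\big[\phi(z),\phi(t_1),\dots,\phi(t_{m-1})\big].
\]
We claim that $|D_t|^2\in W$ for $t\in E$. This is clear if $D_t=0$.
Otherwise the vectors $\phi(t_j)$ are independent, so the elements of $V$
that vanish at all the $t_j$ are the multiples of $D_t$. Some nonnegative
$f\in W\setminus\{0\}$ vanishes at these points. By
Lemma~\ref{lem:linear} it is a positive multiple of $|D_t|^2$, which
proves the claim.

The function $t\mapsto\int|D_t|^2h\,d\sigma$ is a trigonometric polynomial
that vanishes on $E$. A nonzero trigonometric polynomial has a null zero
set, so Lemma~\ref{lem:many} gives
\begin{equation}
\int|D_t|^2h\,d\sigma=0\quad\text{for all }t\in\UU^{m-1}.
\label{eq:vanish}
\end{equation}
For real $\lambda$, the integral form of the Cauchy--Binet formula
(Andr\'eief's identity, obtained by expanding the determinants) reads
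\[
\det(I_m+\lambda H)=\frac1{m!}\int_{\UU^m}
\big|\det[\phi(t_0),\dots,\phi(t_{m-1})]\big|^2
\prod_{j=0}^{m-1}\big(1+\lambda h(t_j)\big)\,d\sigma(t_j).
\]
Expand the product. The squared modulus of the determinant is symmetric in
the $t_j$, so by \eqref{eq:vanish} every term containing a factor $h(t_j)$
integrates to zero. Hence $\det(I_m+\lambda H)=1$ for all $\lambda$. The
Hermitian matrix $H$ thus has no nonzero eigenvalue, and $H=0$.
\end{IEEEproof}

\subsection{Conclusion of the proof}

\begin{IEEEproof}[Sufficiency]
The Fej\'er--Riesz theorem states that a nonnegative trigonometric
polynomial of degree at most $k$ equals $|P|^2$ on $\UU$ for a polynomial
$P$ of degree at most $k$ \cite{Dum}. Under \eqref{eq:ap}, the function
$\rho^2-|Q|^2$ in \eqref{eq:sos} is a nonnegative trigonometric polynomial
of degree at most $m-1$ in $z^d$. It is therefore $|P|^2$ for some
$P\in V$, and $M$ is exact.
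\end{IEEEproof}

\begin{IEEEproof}[Necessity]
If $m=1$, then $V$ consists of the constants. Let $m\ge2$ and let $M$ be
exact. Write $\ord P$ for the lowest exponent in $P$. By Gaussian
elimination, the nonzero elements of $V$ have exactly $m$ different
degrees $a_0<\dots<a_{m-1}$ and exactly $m$ different orders
$b_0<\dots<b_{m-1}$. Since $1\in V$, we have $a_0=b_0=0$.

On $\UU$, the product $P\overline{Q}$ is a Laurent polynomial with highest
exponent $\deg P-\ord Q$. Laurent polynomials with distinct highest
exponents are independent. By Proposition~\ref{prop:products}, the
differences $a_j-b_k$ thus take at most $2m-1$ values.

Go from $(j,k)=(0,m-1)$ to $(m-1,0)$ by steps that either raise $j$ or
lower $k$ by one. Along any such path, $a_j-b_k$ runs through $2m-1$
strictly increasing values, hence through all the values in order. It
follows that $a_j-b_k$ depends only on $j-k$. Therefore
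\[
a_{j+1}-a_j=b_{k+1}-b_k\qquad(0\le j,k\le m-2),
\]
and $a_j=b_j=jd$ for some integer $d\ge1$.

Fix $0\le j\le m-1$. The polynomials of $V$ of degree at most $jd$ form a
subspace of dimension $j+1$. Those divisible by $z^{jd}$ form a subspace
of dimension $m-j$. These dimensions add up to $m+1$, so the two subspaces
share a nonzero element, which must be a scalar multiple of $z^{jd}$. This
proves \eqref{eq:ap}.
\end{IEEEproof}

\section{Discussion and open questions}

Theorem~\ref{thm:main} concerns exactness for all observations at once.
For a single $y$, Lemma~\ref{lem:gram} shows that the two values agree if
and only if some maximizer $c$ of \eqref{eq:dual} satisfies
$1-|Q_c|^2\in\Sigma$. This can happen for matrices that are not exact. For
instance, a single spike observed through any selection matrix gives equal
values, since a monomial is optimal. It would be useful to know how dense
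a random set $\II$ must be for the values to agree on separated signals
with random phases. Section~\ref{sec:random} shows that
$\bar m=o(n^{1/4})$ is not enough.

A second question is quantitative. Section~\ref{sec:other} rules out
semidefinite descriptions whose size depends on $m$ alone. It leaves open
whether $\DM$, for selection matrices, has descriptions of size polynomial
in $m$ and $\log n$.

\end{document}
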